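# Offline Reinforcement Learning with Exogenous Noise: The Price of a Distracted Logging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in Exogenous Block MDPs, where observations mix a small controllable state with temporally correlated noise that the agent cannot influence. Without such noise, a realizable decoder class and a concentrability coefficient $C$ give polynomial sample complexity. Existing offline theory for the noisy model also assumes that the logging policy ignores the noise, and it has been unclear whether this can be dropped. We prove that it cannot, and determine the cost of dropping it.

For horizon $H$ and $C$ at least a fixed polynomial in $H$, the sample complexity is $C^{\Theta(\sqrt H)}$ if the logging policy is Markov and known. It is $C^{\Theta(H)}$ if the logging policy is unknown or has memory. The lower bounds use two actions, two candidate decoders and at most six controllable states. They hold even when the learner sees whole trajectories and knows the controllable dynamics and rewards. In contrast, when the logged data depend on the noise sufficiently weakly, we obtain polynomial sample complexity at rate $\varepsilon^{-2}$, with no asymptotic bias.

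## 1 Introduction

Much of what a camera records has nothing to do with the task at hand. The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022) models this by splitting the latent state into a small *endogenous* part, which responds to actions and determines rewards, and an *exogenous* part, which evolves on its own. The learner has a class of decoders, one of which extracts the endogenous state. The aim is to learn at a cost independent of the number of observations.

Filtering out distractors is especially attractive offline, where data cannot be replenished. The theory supporting current methods assumes an *exo-free* logging policy, whose actions do not depend on the exogenous state (Islam et al., 2023; Lamb et al., 2023). This asks the data collector to have already solved the problem that the learner faces. A human operator or a pixel-based controller may well react to something irrelevant.

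One might hope that good coverage makes such reactions harmless. The true decoder still yields an exact tabular model, and if the logging policy is known, every action probability is available for correction. To our knowledge, no guarantee or lower bound has been given for this setting.

**Contributions.** We show that coverage does not suffice, and we characterize the sample complexity for each kind of logging policy. The table omits polynomial factors.

| Logging policy | Trajectories needed | Theorems |
|---|---|---|
| Exo-free, or nearly so | polynomial | 1.4 |
| Markov and known | $C^{\Theta(\sqrt H)}$ | 1.1, 1.3 |
| History-dependent and known | $C^{\Theta(H)}$ | 1.2, 1.3 |
| Markov and unknown | $C^{\Theta(H)}$ | 1.2, 1.3 |

### 1.1 Problem Setting

**Exogenous Block MDPs.** At each layer $h\in[H]$ there is a latent pair $(s_h,\xi_h)\in\mathcal S\times\Xi$, where $|\mathcal S|=S$. There are $A$ actions. The initial states $s_1$ and $\xi_1$ are independent, and the next states are drawn independently as
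$$s_{h+1}\sim T_h(\cdot\mid s_h,a_h),\qquad \xi_{h+1}\sim T^{\rm ex}_h(\cdot\mid \xi_h).$$
The agent sees an observation $x_h$ from a finite set, drawn from an unknown emission law given $(s_h,\xi_h)$. The observation records $h$ and determines $(s_h,\xi_h)$. We write $s_h=\phi^\star(x_h)$.

Rewards are $r_h(s_h,a_h)\ge0$, and the total reward from any state is at most $1$. Let $J(\pi)$ be the expected return of $\pi$. The optimal value functions $Q^\star,V^\star$ and the greedy policy $\pi^\star$ depend on $x$ only through $h$ and $\phi^\star(x)$.

**Offline policy learning.** The learner receives $n$ independent trajectories $(x_h,a_h,r_h)_{h\le H}$ from a logging policy $\pi^b$. It must return $\hat\pi$ with small $J(\pi^\star)-J(\hat\pi)$. Let $\mu_h$ be the law of $(x_h,a_h)$ under $\pi^b$. We assume two conditions.

- **Decoder realizability.** The learner has a finite class $\Phi$ of maps from observations to $\mathcal S$, with $\phi^\star\in\Phi$.
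- **Concentrability.** For a known $C$, every policy $\pi$, possibly history-dependent, satisfies $\mathbb P^\pi(x_h=x,a_h=a)\le C\mu_h(x,a)$ for all $h,x,a$.

The logging policy is *Markov* if its action probabilities depend only on $x_h$. It is *known* if the learner is given these probabilities as a function.

To measure dependence on the noise, let $P_h(x\mid s)$ be the emission law from $s$, averaged over the marginal law of $\xi_h$. Let $\bar\mu_h$ be the law of $(s_h,a_h)$ under $\pi^b$. We call the data *$\eta$-exo-free* if
$$\big|\mu_h(x,a)-\bar\mu_h(s,a)P_h(x\mid s)\big|\le\eta\,\mu_h(x,a)\quad\text{for all } h,x,a,\text{ where }s=\phi^\star(x).\tag{1}$$
An exo-free logging policy gives $\eta=0$.

### 1.2 Main Results

Our first theorem shows that the two conditions do not give polynomial sample complexity, even when the logging policy is known.

**Theorem 1.1 (Main theorem).** *Let $k\ge2$ and $N\ge1$ be integers, $H=2k^2+1$, and $C\ge2^{11}H^5$. There are a family of Ex-BMDPs with $S=4$, $A=2$ and at most $720N$ observations per layer, a class $\Phi$ of two decoders, and a Markov logging policy such that:*

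1. *All members share the same endogenous dynamics and rewards, and satisfy decoder realizability and concentrability with coefficient $C$.*
2. *Every algorithm that knows the logging policy and uses $n\le\frac1{96}\min\{C^{k/10},\sqrt{N/H}\}$ trajectories has $J(\pi^\star)-\mathbb E J(\hat\pi)\ge1/128$ on some member.*

Since $N$ is arbitrary, any guarantee independent of the number of observations needs $C^{\Omega(\sqrt H)}$ trajectories. The exponent grows if the logging policy is either not Markov or not known.

**Theorem 1.2 (Memory or unknown action probabilities).** *Let $H\ge5$ with $H\equiv1\pmod 4$, and let $C\ge2^{46}H^7$. The conclusions of Theorem 1.1 hold with $S\le6$ and with $C^{(H-1)/40}$ in place of $C^{k/10}$ in each of the following settings:*

*(a) the logging policy is history-dependent and known;*

*(b) the logging policy is Markov, may vary across the family, and is not revealed.*

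Both exponents are optimal up to constant factors.

**Theorem 1.3 (Matching upper bounds).** *Under decoder realizability and concentrability, an $\varepsilon$-optimal policy can be found with probability $1-\delta$ from*
$$(2C)^{e(H)}\cdot\mathrm{poly}\big(S,A,H,\varepsilon^{-1},\log(C|\Phi|/\delta)\big)$$
*trajectories. Here $e(H)=4\lceil\sqrt H\rceil$ for a known Markov logging policy, and $e(H)=2H+2$ for an arbitrary unknown one.*

Finally, a small amount of dependence on the noise is harmless.

**Theorem 1.4 (Nearly exo-free data).** *Suppose in addition that the data are $\eta$-exo-free with $\eta\le1/(16CSH)$. Without knowing the logging policy, one can find an $\varepsilon$-optimal policy with probability $1-\delta$ from*
$$O\big(C^4H^4\,(S^4A^2+\log(H|\Phi|/\delta))\,\varepsilon^{-2}\big)$$
*trajectories.*

The permitted $\eta$ does not depend on $\varepsilon$. The error therefore tends to zero even though the data are biased by a fixed amount.

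### 1.3 Related Work

**Lower bounds.** Foster et al. (2022) proved that value realizability and concentrability are insufficient for offline RL from independent transitions. We use their technique of hiding latent types in a random partition of a large state space, with the differences between types cancelling on average. Lee et al. (2022) observed that model selection is likewise impossible among non-nested classes, even when one class is Bellman complete.

Jia et al. (2024) obtained lower bounds for policy evaluation from trajectories. They lengthen the horizon so that a trajectory reveals little more than a transition, and our drain phase serves the same purpose. These works consider general MDPs. Our instances must also factor into independent endogenous and exogenous processes. For Ex-BMDPs, Misra et al. (2024) proved a lower bound for representation learning from videos, in which actions are not recorded.

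**Upper bounds.** If the noise is independent across time, the functions that factor through $\Phi$ form a Bellman complete class, and fitted Q-iteration applies (Chen and Jiang, 2019). Temporal correlation destroys this property. For exo-free data, Islam et al. (2023) and Lamb et al. (2023) give population-level guarantees for multi-step inverse models.

When $\eta=0$, the density ratios of endogenous policies factor through $\phi^\star$. Density-ratio methods such as that of Zhan et al. (2022) then offer another route to a polynomial bound, with a slower rate in $\varepsilon$. For $\eta>0$ those ratios are misspecified, and their guarantees carry an approximation error. Theorem 1.4 has no such term. Our algorithms use pairwise tests between candidates, following Xie and Jiang (2021). Theorem 1.3 combines these with importance weighting (Precup et al., 2000).

With interaction, Ex-BMDPs are known to be tractable under near-deterministic dynamics (Efroni et al., 2022), under Bellman completeness (Xie et al., 2023), and with a local simulator (Mhammedi et al., 2024).

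### 1.4 Preliminaries

We write $\mathrm{TV}$ for total variation distance, and break ties between actions by a fixed rule. All value functions vanish at layer $H+1$. We use the performance difference identity (Kakade and Langford, 2002), valid for every policy:
$$J(\pi^\star)-J(\pi)=\sum_{h=1}^H\mathbb E^\pi\big[V^\star(x_h)-Q^\star(x_h,a_h)\big].\tag{2}$$

## 2 A Barrier for Known Markov Logging Policies

This section gives the construction and proves Theorem 1.1. The supporting lemmas are proved in Appendices A–C.

### 2.1 Construction: Latent Dynamics, Decoders, and Logging Policy

#### 2.1.1 Latent Dynamics

Fix integers $k\ge2$ and $m\ge1$, and let
$$H=2km+1,\qquad 0<q\le\frac1{2H},\qquad \lambda=\frac{1-q}{1+q}.$$
Index the layers by $(i,t)$, with block $i\in[m]$ and position $t\in[2k]$. The last layer is $(m+1,1)$. Positions $1,\dots,k$ form the *drain phase*, and positions $k+1,\dots,2k$ form the *screening phase*. A layer is *closed* if $t\ge k+2$, and *open* otherwise.

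**Endogenous process.** There is a waiting state $\mathsf w$, an absorbing state $\bot$, and two *active* states $\pm1$. The initial state is $\mathsf w$ with probability $1/2$, and otherwise a uniform sign. The actions are $0$ and $1$.

- From $\mathsf w$, action $1$ leads to a uniform sign if the next layer is open. Otherwise the state remains $\mathsf w$.
- From an active state, action $0$ leads to $\bot$.
- From an active state, action $1$ preserves the sign, except at $t=2k$, where it flips the sign with probability $(1-\lambda)/2$.

Playing action $1$ in an active state at $t=2k$ is called a *crossing*.

**Rewards.** We set $r_1(\pm1,0)=1/2$ and $r_H(+1,\cdot)=1$. All other rewards are zero. For $u=\pm1$ this gives
$$Q_1^\star(u,0)=\tfrac12,\qquad Q_1^\star(u,1)=\tfrac12(1+\lambda^mu),\qquad \lambda^m\ge1-2qm\ge\tfrac12.\tag{3}$$

**Modes.** A *mode* is one of three maps on $\{\pm1\}$: the identity $\mathrm{id}$ and the two constant maps. Let $\nu_\theta$ give mass $1-\theta$ to $\mathrm{id}$ and $\theta/2$ to each constant. Define a kernel $\Gamma_\theta$ on modes as follows.

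- With probability $q$, draw a fresh mode from $\nu_\theta$.
- Otherwise, leave $\mathrm{id}$ unchanged, and negate a constant with probability $(1-\lambda_\theta)/2$, where $\lambda_\theta=\frac{1+q(1-\theta)}{1+q}\in[0,1]$.

This kernel preserves $\nu_\theta$. Set $\theta_i=q^{i-1}/2$.

**Exogenous process.** The exogenous state $\xi=(f,g,y)$ consists of a current mode, a next mode, and a *signal* $y\in\{0,1\}$. Thus $|\Xi|=18$. Initially $f\sim\nu_{1/2}$.

- During the drain phase and at the last layer, $\xi=(f,f,0)$.
- On entering $(i,k+1)$, draw $y\sim\mathrm{Bernoulli}(q)$. If $y=1$, draw $g\sim\Gamma_{\theta_i}(f,\cdot)$. If $y=0$, set $g=\mathrm{id}$.
- During the rest of the screening phase, $f$ and $g$ are fixed. A signal $1$ becomes $0$ with probability $q$ at each step, and a signal $0$ stays $0$.
- The next block starts with current mode $g$.

By induction, the current mode in block $i$ has law $\nu_{\theta_i}$.

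#### 2.1.2 Intuition

One decoder will report the true sign $u$, and the other a decoy $f(u)$. The learner must tell them apart at layer $1$, where they often disagree. The final reward would identify the true decoder, but by then the mode is almost always $\mathrm{id}$.

The learner could instead try to catch the decoy moving toward the truth. At a crossing governed by $\Gamma_\theta$, however, the two reported signs have an exchangeable joint law. The net movement happens in blocks whose signal starts at $0$, and the logging policy almost never crosses those blocks.

This does not violate concentrability, because the exogenous state forgets how its signal started. Every latent state with signal $0$ is also reached by trajectories whose signal has only just switched off. The data cover every state, but miss the histories that would expose the decoy. The drain phase prevents the learner from comparing two successive crossings.

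#### 2.1.3 Specifying the Family

An instance $M_{j,\sigma}$ is given by $j\in\{1,2\}$ and bijections $\sigma_h:\Xi\times[N]\to[18N]$. In latent state $(s,\xi)$ it emits $x=(h,z_1,z_2,\tilde y,\ell)$, where:

- $z_j=s$;
- $z_{3-j}=f(s)$ and $\tilde y=y$ if $s$ is active, while $z_{3-j}=s$ and $\tilde y=0$ otherwise;
- the *label* is $\ell=\sigma_h(\xi,\iota)$, for a fresh uniform $\iota\in[N]$.

The observation determines $(s,\xi)$, so each instance is an Ex-BMDP. There are at most $576N$ observations per layer.

#### 2.1.4 Decoders and Logging Policy

Let $\Phi=\{\phi_1,\phi_2\}$ with $\phi_j(x)=z_j$. This class is realizable in every instance. Fix $\beta\in[q,1-q]$. The logging policy plays action $1$ with the following probabilities.

| $z_1=\mathsf w$ | $z_1=\bot$ | $z_1$ active, $\tilde y=1$ | $z_1$ active, $\tilde y=0$ |
|---|---|---|---|
| $q$ | $1/2$ | $1-q$ | $\beta$ |

This is the same Markov policy in every instance.

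**Proposition 2.1.** *Every $M_{j,\sigma}$ satisfies concentrability with coefficient $64q^{-5}$.*

### 2.2 Proof of Theorem 1.1

Let $\mathbb Q_j$ be the law of one logged trajectory in $M_{j,\sigma}$ with its labels deleted. It does not depend on $\sigma$. The first lemma shows that the labels are of no use until they repeat.

**Lemma 2.2.** *Every algorithm using $n$ trajectories satisfies*
$$\max_{j,\sigma}\big(J(\pi^\star)-\mathbb EJ(\hat\pi)\big)\ge\frac18\Big(\frac18-n\,\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)-\frac{Hn^2}N\Big).$$

The second shows that the rest of a trajectory reveals very little.

**Lemma 2.3.** $\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\le2\beta^k+q^m$.

Take $m=k$ and $\beta=q=(64/C)^{1/5}$. The assumption on $C$ gives $q\le1/(2H)$ and $q\le C^{-1/10}$. Proposition 2.1 gives concentrability with coefficient $C$.

By Lemma 2.3, $\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\le3C^{-k/10}$. For $n$ as in the theorem, both subtracted terms in Lemma 2.2 are at most $1/32$. The suboptimality is therefore at least $1/128$. ∎

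### 2.3 Discussion

**Separation from local simulation.** Mhammedi et al. (2024) learn every Ex-BMDP with polynomially many samples when the learner can reset to visited states. Theorem 1.1 shows that a dataset covering all those states is no substitute for this ability.

**Selecting a state abstraction.** The true decoder is an exact bisimulation with four states, so the functions that factor through it are Bellman complete. Adding one competing decoder raises the sample complexity from polynomial to $C^{\Omega(\sqrt H)}$. The obstruction to non-nested model selection thus persists with whole trajectories and known action probabilities.

### 2.4 Extension to Mildly Distracted Logging Policies

The logging policy need not react strongly at any one step. For $\gamma\in(0,1/2]$ and $m\ge1$, take $\beta=1-\gamma$, $k=\lceil m/\gamma\rceil$ and $q=1/(2H)$. Every action probability is then within $\gamma$ of an exo-free policy, and $C=2^{11}H^5$.

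Lemma 2.3 gives $\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\le3e^{-m}$, and $H\le5m^2/\gamma$. For large $N$, Lemma 2.2 yields a lower bound of $e^{\sqrt{\gamma H/5}}/96$ trajectories. This is superpolynomial once $\gamma\gg(\log H)^2/H$.

## 3 Proof Overview for Theorems 1.2–1.4

**Theorem 1.2.** Concentrability forces a Markov logging policy to play each action with probability at least $1/C$. Our construction therefore uses $k$ steps to make a revealing history as rare as $C^{-\Omega(k)}$. A logging policy with memory can exclude that history outright. An unknown Markov policy can use the hidden modes to restore symmetry between the decoders. In both cases, blocks of constant length suffice (Appendix D).

**Theorem 1.3.** We test Bellman residuals along windows of $L$ steps. Importance weighting within a window costs $C^{O(L)}$, and errors grow by a factor $2C$ between windows. Balancing $L$ against $H/L$ gives the exponent $\sqrt H$. For $L=1$, no action probabilities are needed (Appendix E).

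**Theorem 1.4.** Each candidate must supply a value function, together with weights that reproduce the flow of its greedy policy. Its weights and those of the true model bound the value error from opposite sides. The bias allowed by (1) enters multiplied by the value error itself, so it can be absorbed (Appendix F).

## 4 Conclusion

Whether offline learning in an Ex-BMDP is tractable depends on how the logging policy responds to irrelevant information. Nearly exo-free data allow polynomial sample complexity. For general data, the exponent of $C$ is $\Theta(\sqrt H)$ or $\Theta(H)$.

Our algorithms are not computationally efficient, and our lower bounds take $C$ at least polynomial in $H$. We do not determine the rate for constant $C$, or the largest $\eta$ for which Theorem 1.4 holds.

# Part I: Proofs of the Lower Bounds

## A Proof of Proposition 2.1

Suppose $x$ is emitted by $(s,\xi)$. Under any policy, $(x,a)$ has probability at most $\mathbb P(\xi_h=\xi)/N$. Under the logging policy, its probability is this quantity times $\mathbb P(s_h=s,a_h=a\mid\xi_h=\xi)$. Every action has probability at least $q$, so it suffices to show
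$$\mathbb P(s_h=s\mid\xi_h=\xi)\ge q^4/64$$
for every reachable $(s,\xi)$.

Condition on any exogenous path, and recall that $(1-q)^H\ge1/2$.

- The state $\mathsf w$ has probability at least $\frac12(1-q)^H\ge\frac14$.
- For $h\ge2$, the state $\bot$ has probability at least $\frac12(1-\beta)\ge q/2$. It is unreachable at $h=1$.
- At an open layer, each active state has probability at least $\frac14\cdot q\cdot\frac12=q/8$.

It remains to treat an active state at a closed layer $(i,t)$. Let $G$ be the event that the signal is $1$ at positions $k+1,\dots,t-1$ of block $i$. On any exogenous path in $G$, entering at $(i,k+1)$ and continuing gives each sign probability at least $(q/8)(1-q)^k\ge q/16$. We must show that $\mathbb P(G\mid\xi_h)\ge q^3/4$.

If the current signal is $1$, then $G$ is certain. Otherwise, write $\nu=\nu_{\theta_i}$ and $\Gamma=\Gamma_{\theta_i}$. We have
$$\mathbb P\big(G,\ \xi_h=(f,g,0)\big)=\nu(f)\,q\,\Gamma(f,g)\,(1-q)^{t-k-2}\,q\ \ge\ \tfrac{q^2}2\,\nu(f)\Gamma(f,g).$$
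Since $\Gamma(f,\mathrm{id})\ge q/2$, and a constant $g$ can only be drawn from $\Gamma$,
$$\mathbb P\big(\xi_h=(f,g,0)\big)\le\tfrac2q\,\nu(f)\Gamma(f,g).$$
Dividing gives the claim. ∎

## B Proof of Lemma 2.2

Draw the $\sigma_h$ independently and uniformly. Let $\mathbb P_j$ be the resulting joint law of the dataset and one additional first-layer observation $x$.

Consider the event that, within each layer, all indices $\iota$ used to generate these observations are distinct. It is independent of the latent trajectories, and fails with probability at most $H\binom{n+1}2/N\le Hn^2/N$. On this event, each $\sigma_h$ is evaluated at distinct points. The labels in each layer are then a uniform tuple of distinct values, independent of everything else.

Without its label, $x$ has the same law for both values of $j$. Hence
$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le n\,\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)+Hn^2/N.$$

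Let $a$ be the action that $\hat\pi$ plays at $x$, and let $E=\{z_1\ne z_2\}$. Then $\mathbb P_j(E)=1/8$. On $E$, the optimal action for index $j$ is $a^{(j)}=\mathbf 1\{z_j=+1\}$, and $a^{(1)}\ne a^{(2)}$.

By (2) and (3), the wrong action costs at least $1/4$. The two suboptimalities, each averaged over $\sigma$, therefore sum to at least
$$\tfrac14\Big(\mathbb P_1(E,\ a\ne a^{(1)})+\mathbb P_2(E,\ a=a^{(1)})\Big)\ge\tfrac14\Big(\tfrac18-\mathrm{TV}(\mathbb P_1,\mathbb P_2)\Big).$$
The maximum over $(j,\sigma)$ is at least half of this. ∎

## C Proof of Lemma 2.3

### C.1 Symmetry of One Crossing

**Lemma C.1.** *Let $u$ be a uniform sign, and obtain $u'$ by flipping it with probability $(1-\lambda)/2$. Independently, draw $f\sim\nu_\theta$ and $g\sim\Gamma_\theta(f,\cdot)$. Put $v=f(u)$ and $v'=g(u')$. Then $(u,v,u',v')$ and $(v,u,v',u')$ have the same law.*

**Proof.** The law of four signs is determined by the expectations of their products. Negating $u$, $u'$ and the constant modes preserves the joint law and negates all four signs, so odd products have mean zero. The products $uv$, $u'v'$ and $uvu'v'$ are unchanged by the swap. Two identities remain.

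First, both $f$ and $g$ have law $\nu_\theta$, so
$$\mathbb E[uv']=(1-\theta)\lambda=\mathbb E[vu'].$$
Second, splitting on whether the mode is redrawn gives
$$\mathbb E[vv']=q(1-\theta)^2\lambda+(1-q)\big((1-\theta)\lambda+\theta\lambda_\theta\big).$$
Since $(1-q)\lambda_\theta=\lambda(1+q(1-\theta))$, the right side equals
$$\lambda\big[1+q(1-\theta)\big((1-\theta)-1+\theta\big)\big]=\lambda=\mathbb E[uu'].\qquad∎$$

### C.2 Completing the Proof

Call an unlabelled trajectory *regular* if:

1. its first crossing, if any, is in a block whose displayed signal at position $k+1$ is $1$;
2. it has at most one crossing;
3. $z_1=z_2$ at layer $H$.

A trajectory that crosses block $i$ is active throughout its screening phase, since closed layers cannot be entered from $\mathsf w$. Its first crossing can only occur in the block where it first becomes active.

Violating condition 1 requires playing action $1$ at signal $0$ throughout that screening phase, which has probability at most $\beta^k$. Violating condition 2 requires surviving the next drain phase, which also has probability at most $\beta^k$. Violating condition 3 requires a constant mode at the last layer, which has probability $\theta_{m+1}\le q^m$. It thus suffices to show that $\mathbb Q_1$ and $\mathbb Q_2$ agree on regular trajectories.

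The *skeleton* of a trajectory records its actions, its displayed signals, and whether each state is waiting, active or absorbed. Its law does not depend on $j$. Fix a skeleton satisfying conditions 1 and 2. If it is never active, it determines the trajectory.

Otherwise, suppose it first becomes active in block $i$. The occurrence of this skeleton depends only on whether the initial state is active, the logging policy's random choices, and the signals from block $i$ onward. It is therefore independent of the current mode in block $i$, the entering sign, the sign flips, and the randomness used by $\Gamma_{\theta_i}$.

Given the skeleton, the true and decoy signs consequently have the law of $(u,v)$ in Lemma C.1 if there is no crossing. If there is one crossing, they have the law of $(u,v,u',v')$. These signs determine all values of $z_1$ and $z_2$. Changing $j$ swaps the two coordinates, which preserves their law.

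Finally, the first reward is determined by the skeleton, and condition 3 makes the last reward the same for both values of $j$. ∎

## D Proof of Theorem 1.2

### D.1 A Known Logging Policy with Memory

Use Section 2.1 with $k=2$, $m=(H-1)/4$ and $\beta=q=(64/C)^{1/5}$. Modify the logging policy to play $0$ whenever action $1$ would be a crossing that violates condition 1 or 2.

Appendix A covers active states at closed layers using trajectories that enter at $(i,k+1)$ with signal $1$. These are never overridden in block $i$, and the other bounds there are unaffected. Concentrability therefore still holds.

The new policy depends only on the skeleton, so Appendix C applies. Only condition 3 can now fail, which gives $\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\le q^m\le C^{-(H-1)/40}$. Lemma 2.2 proves part (a).

### D.2 An Unknown Markov Logging Policy

Let $m=(H-1)/2$ and $q=(2^{16}/C)^{1/7}\le1/(2H)$. Define $\lambda$ as before, and write $\nu=\nu_{1/2}$, $\Gamma=\Gamma_{1/2}$ and $\kappa=\nu_q$. Each block consists of an odd layer followed by an even layer.

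**Endogenous process.** Active states are signs $u$ at odd layers and pairs $(u,u')$ at even layers. Action $1$ takes $u$ to $(u,u')$, where $u'$ is $u$ flipped with probability $(1-\lambda)/2\ge q/2$. It takes $(u,u')$ to $u'$. The open layers are the odd ones. Everything else is as before, so (3) holds and each layer has at most six states.

**Exogenous process.** In each block, the state is either *settled*, or *live* with a pair of modes $(f,g)$. The first block is live with $f\sim\nu$. Every live block draws $g\sim\kappa$ independently.

After a live block, the process stays live with probability $1$ if $g$ is constant, and with probability $q/(1-q)$ if $g=\mathrm{id}$. If it stays live, its new current mode is $g$. Otherwise it is settled forever. Thus it stays live with probability $2q$, and the current mode of a live block has law $\nu$.

**Observations.** In a live active state, the decoy is $v=f(u)$ at odd layers and $(v,v')=(f(u),g(u'))$ at even layers. In all other cases it equals the true state. The bit $\tilde y$ indicates that the state is both active and live. Labels are generated as before, with $|\Xi|=10$. There are at most $720N$ observations per layer.

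**Logging policy.** Let $\mathsf P$ be the joint law in Lemma C.1 with $\theta=1/2$. Let $\kappa(g\mid u',v')$ be $\kappa$ conditioned on $g(u')=v'$. In a live active state before layer $H$, play action $1$ with probability
$$\frac q4\cdot\frac{\Gamma(f,g)}{\kappa(g)}\ \text{ at odd layers},\qquad \frac{q^2}{128}\cdot\frac{\kappa(g\mid u',v')}{\mathsf P(g\mid u,v,u',v')}\ \text{ at even layers}.$$
In $\mathsf w$, play action $1$ with probability $q$. Elsewhere, play uniformly.

We have $\Gamma\ge q/4$ and $\kappa\ge q/2$, and every value of $(u,u',f,g)$ has $\mathsf P$-probability at least $q^2/64$. The two displayed probabilities therefore lie in $[q^2/16,\,1/2]$ and $[q^3/256,\,1/2]$. The two conditional laws of $g$ in the second ratio have the same support.

**Concentrability.** Given any exogenous path, $\mathsf w$ has probability at least $1/4$, as does $\bot$ after layer $1$. Each active state has probability at least $q/8$ at odd layers, and at least $\frac q8\cdot\frac{q^2}{16}\cdot\frac q2$ at even layers. Every action has probability at least $q^3/256$. As in Appendix A, the coefficient is at most $2^{16}q^{-7}=C$.

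**Symmetry.** We maintain the following invariant. At a live active odd layer, given the unlabelled history, $f$ has law $\nu$ conditioned on $f(u)=v$, and $g\sim\kappa$ independently. This holds at the first active layer, since waiting reveals nothing about $\xi$. Given the invariant, the process unfolds as follows.

1. Action $1$ has probability $q/4$ for every $f$. Conditional on this action, $g\sim\Gamma(f,\cdot)$.
2. Hence $(u',v')$ has law $\mathsf P(\cdot\mid u,v)$. Once it is observed, $g$ has law $\mathsf P(\cdot\mid u,v,u',v')$.
3. At the even layer, action $1$ therefore has probability $q^2/128$. Conditional on this action, $g\sim\kappa(\cdot\mid u',v')$.
4. The probability of staying live then depends only on whether $u'=v'$. Given that the process stays live, its new mode has law $\nu$ conditioned on mapping $u'$ to $v'$. This restores the invariant.

All conditional probabilities of unlabelled observations and actions in this list are invariant under swapping the two decoders, using Lemma C.1 in step 2. The same holds for the first active observation, and for waiting, settled and absorbed states.

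Thus $\mathbb Q_1$ and $\mathbb Q_2$ differ only through the last reward, and only if the last layer is live. Consequently
$$\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\le(2q)^m\le C^{-(H-1)/28}.$$
The law of the latent trajectories does not depend on $\sigma$, so the proof of Lemma 2.2 applies unchanged. This proves part (b). ∎

# Part II: Proofs of the Upper Bounds

For a candidate $Q$, write $V_Q(x)=\max_aQ(x,a)$, let $\pi_Q$ be its greedy policy, and set
$$\rho_t(Q)=Q(x_t,a_t)-r_t-V_Q(x_{t+1}).$$
Candidates take values in $[0,1]$, so $|\rho_t(Q)|\le2$. Expectations $\mathbb E$ are under the logging policy, and $\widehat{\mathbb E}$ denotes the empirical mean.

## E Proof of Theorem 1.3

Let $L=\lceil\sqrt H\rceil$ for a known Markov logging policy, and $L=1$ otherwise. Put $K=\lceil H/L\rceil$ and $\alpha=\varepsilon/(12HL(2C)^K)$.

In the Markov case, consider the policy that follows $\pi^b$ and then plays $a$ at layer $h$. Concentrability for this policy shows that $\pi^b(a\mid x)\ge1/C$ at every observation in the support of the data.

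**Algorithm.** Define three finite classes.

- $\mathcal Q$ consists of functions of $(h,\phi(x),a)$, for some $\phi\in\Phi$, with values in $\alpha\mathbb Z\cap[0,1]$.
- $\Pi$ consists of deterministic policies depending on $(h,\phi(x))$ for some $\phi\in\Phi$.
- $\mathcal B$ consists of events determined by $(\phi(x),\phi'(x),a)$ for some $\phi,\phi'\in\Phi$.

Return $\pi_Q$ for any $Q\in\mathcal Q$ such that
$$\bigg|\widehat{\mathbb E}\bigg[\mathbf 1_B(x_h,a_h)\prod_{l=h+1}^t\frac{\mathbf 1\{a_l=\pi(x_l)\}}{\pi^b(a_l\mid x_l)}\ \rho_t(Q)\bigg]\bigg|\le2\alpha\tag{4}$$
for all $B\in\mathcal B$, $\pi\in\Pi$ and $h\le t\le\min\{h+L-1,H\}$. For $L=1$ the product is empty.

**Concentration.** The statistic in (4) is bounded by $2C^{L-1}$. Its mean is $\mathbb E^{h,\pi}[\mathbf 1_B\,\rho_t(Q)]$, where $\mathbb E^{h,\pi}$ follows $\pi^b$ through layer $h$ and $\pi$ afterward. By Hoeffding's inequality and a union bound, all empirical means are accurate to $\alpha$ with probability $1-\delta$ once
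$$n\gtrsim C^{2L}\alpha^{-2}\big(S^2A+SAH\log(2/\alpha)+\log(H|\Phi|/\delta)\big).$$
This is the claimed sample size. On this event, $Q^\star$ rounded down to the grid satisfies (4), because its Bellman error is at most $\alpha$ everywhere. For any $Q$ satisfying (4), all the population means have magnitude at most $3\alpha$.

**Error propagation.** Let $D=Q-Q^\star$ and $e_h=\mathbb E|D(x_h,a_h)|$, with $e_h=0$ for $h>H$. We have
$$D(x_t,a_t)=\mathbb E\big[\rho_t(Q)+(V_Q-V^\star)(x_{t+1})\mid x_t,a_t\big]$$
and
$$D(x,\pi^\star(x))\le(V_Q-V^\star)(x)\le D(x,\pi_Q(x)).$$

Apply the upper inequality for $L$ steps along $\pi_Q\in\Pi$, starting on the event $\{D>0\}\in\mathcal B$. By concentrability, the positive part of $D(x_h,a_h)$ has mean at most $3L\alpha+Ce_{h+L}$. The lower inequality along $\pi^\star\in\Pi$, on $\{D<0\}$, gives the same bound for the negative part. Therefore
$$e_h\le6L\alpha+2Ce_{h+L},\qquad\text{so}\qquad e_h\le12L\alpha(2C)^{K-1}.$$

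Finally, $V^\star(x)-Q^\star(x,\pi_Q(x))\le|D(x,\pi^\star(x))|+|D(x,\pi_Q(x))|$. By (2) and concentrability,
$$J(\pi^\star)-J(\pi_Q)\le2C\sum_he_h\le\varepsilon.\qquad∎$$

## F Proof of Theorem 1.4

Set $\eta_0=1/(16CSH)$ and $\alpha=\varepsilon/(72C^2H^2)$.

### F.1 Algorithm

A candidate is a decoder $\phi\in\Phi$ together with a $[0,1]$-valued function $Q$ of $(h,\phi(x),a)$. Given $h\in[H]$ and $U\subseteq\mathcal S$, a *weight sequence* for this candidate consists of
$$\omega_{h-1}=\mathbf 1\{\phi(x_h)\in U\},\qquad \omega_t=w_t(\phi(x_t),a_t)\in[0,C]\quad(h\le t\le H),$$
where $\omega_t=0$ unless $a_t=\pi_Q(x_t)$.

Return $\pi_Q$ for any candidate that passes both of the following tests.

1. **Bellman test.** For all $t$, all $\phi'\in\Phi$, and all $[-1,1]$-valued functions $G$ of $(\phi(x_t),\phi'(x_t),a_t)$,
$$|\widehat{\mathbb E}[G\rho_t(Q)]|\le2\alpha.$$
2. **Flow test.** For every $h$ and $U$ there is a weight sequence such that, for all $t\ge h$, all $\phi'\in\Phi$, and all $[-1,1]$-valued functions $G$ of $(\phi(x_t),\phi'(x_t))$,
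$$|\widehat{\mathbb E}[(\omega_{t-1}-\omega_t)G]|\le2\eta_0C\,\widehat{\mathbb E}|G|+2C\alpha.$$

For each $\phi$ and $t$, record $(\phi(x),\phi^\star(x),a)$ at layers $t$ and $t+1$. This tuple takes at most $S^4A^2$ values and determines both rewards. Hoeffding's inequality, with a union bound over subsets, shows that all these empirical laws are within $\alpha$ in $\ell_1$ of their population versions with probability $1-\delta$, provided
$$n\ge2\alpha^{-2}\big(S^4A^2+\log(H|\Phi|/\delta)\big).$$
We work on this event.

### F.2 The True Candidate Passes

The pair $(\phi^\star,Q^\star)$ passes the Bellman test because its residual has conditional mean zero.

For the flow test, fix $h$ and $U$. Follow $\pi^b$ until layer $h$, discard trajectories with $s_h\notin U$, and play $\pi^\star$ from then on. Let $d_t$ be the resulting subprobability law of $(s_t,a_t)$. By concentrability, $w_t=d_t/\bar\mu_t\le C$, with $0/0=0$. Call the corresponding weight sequence $\omega^\star$.

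Consider the ideal measures $d_t(s,a)P_t(x\mid s)$. The two latent processes evolve independently, so pushing one ideal measure forward gives the observation marginal of the next. By (1), $w_t\mu_t$ differs pointwise from its ideal measure by at most $\eta C\mu_t$. Also, the data's observation marginal at layer $h$, restricted to $U$, differs from the ideal marginal by at most $\eta$ times the data's marginal. Hence, for every function $G$ of $x_t$ and every $t\ge h$,
$$|\mathbb E[(\omega^\star_{t-1}-\omega^\star_t)G]|\le2\eta_0C\,\mathbb E|G|.\tag{5}$$
Passing to empirical means costs at most $C\alpha+2\eta_0C\alpha\le2C\alpha$. The true candidate therefore passes.

### F.3 Every Passing Candidate Is Near-Optimal

Let $(\phi,Q)$ pass, and take $\phi'=\phi^\star$. Concentration gives the population bounds
$$|\mathbb E[G\rho_t(Q)]|\le4\alpha,\qquad |\mathbb E[(\omega_{t-1}-\omega_t)G]|\le2\eta_0C\,\mathbb E|G|+4C\alpha.\tag{6}$$
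Define
$$\Delta_t=(V_Q-V^\star)(x_t),\qquad \mathrm{gap}_t=V^\star(x_t)-Q^\star(x_t,\pi_Q(x_t)),$$
$$R=2\eta_0C\sum_{t=1}^H\mathbb E|\Delta_t|+8CH\alpha.$$

**Two opposing inequalities.** Where $\omega_t>0$, we have $\Delta_t=(Q-Q^\star)(x_t,a_t)-\mathrm{gap}_t$. Apply the first bound in (6) with $G=\omega_t/C$, and the second with $G=\Delta_t$. This gives
$$\mathbb E[\omega_{t-1}\Delta_t]\le\mathbb E[\omega_t\Delta_{t+1}]-\mathbb E[\omega_t\,\mathrm{gap}_t]+2\eta_0C\,\mathbb E|\Delta_t|+8C\alpha.$$
Summing over $t\ge h$ and using $\mathrm{gap}_t\ge0$,
$$\mathbb E[\mathbf 1\{\phi(x_h)\in U\}\Delta_h]\le R-\mathbb E[\omega_h\,\mathrm{gap}_h].\tag{7}$$

Where $\omega^\star_t>0$, we have $-\Delta_t\le(Q^\star-Q)(x_t,a_t)$. The same telescoping, using (5) and the first bound in (6) with $G=\omega_t^\star/C$, gives
$$-\mathbb E[\mathbf 1\{\phi^\star(x_h)\in U\}\Delta_h]\le R.\tag{8}$$

**Absorbing the bias.** For a threshold $c$, apply (7) to the event $\{V_Q>c\}$ and (8) to $\{V^\star>c\}$. Adding them gives
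$$\mathbb E\big[(\mathbf 1\{V_Q(x_h)>c\}-\mathbf 1\{V^\star(x_h)>c\})\Delta_h\big]\le2R.$$
The integrand is nonnegative, and equals $|\Delta_h|$ when $c=\min\{V_Q(x_h),V^\star(x_h)\}$. The two value functions together take at most $2S$ values at layer $h$. Summing over these thresholds gives $\mathbb E|\Delta_h|\le4SR$.

Substituting into the definition of $R$,
$$R\le8\eta_0CSH\,R+8CH\alpha=\tfrac12R+8CH\alpha,\qquad\text{so}\qquad R\le16CH\alpha.$$

**Suboptimality.** With $U=\mathcal S$, (7) and (8) give $\mathbb E[\omega_h\,\mathrm{gap}_h]\le2R$. Apply the second bound in (6) at $t=h$ with $G=\mathrm{gap}_h$. Since $2\eta_0C\le1/2$,
$$\mathbb E[\mathrm{gap}_h]\le4R+8C\alpha\le72CH\alpha.$$
By (2) and concentrability,
$$J(\pi^\star)-J(\pi_Q)\le C\sum_h\mathbb E[\mathrm{gap}_h]\le72C^2H^2\alpha=\varepsilon.\qquad∎$$
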